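# THE NOISE THRESHOLD OF GRAPH DICTIONARY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph dictionary learning writes unaligned graphs as convex combinations of a few atoms. Its robust version, due to Liu et al. (2023), aims to learn these atoms when each entry of an observed graph may be perturbed by $\epsilon$. We determine how accurately any algorithm can do this. For well-conditioned dictionaries on $n$ nodes, with unknown codes and node orders and no pure atom in the data, the minimax error in 1-Gromov–Wasserstein distance is $\Theta(\min\{1,n^2\epsilon\})$. For aligned data it is $O(\epsilon)$. The same rate holds, up to $n^{o(1)}$, when each atom is only required up to its own relabeling. At any fixed positive noise level, and for large graphs, no algorithm beats the purest training graph by more than a constant factor in the worst case. The lower bounds allow arbitrarily many training graphs with known codes.

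## 1 INTRODUCTION

Dictionary learning (DL) explains a data set through a few basis elements, called atoms. For vectors, uniqueness and stability theorems justify interpreting the learned atoms. Under a conditioning assumption, noise of size $\epsilon$ moves them by $O(\epsilon)$ (Garfinkle and Hillar, 2019).

Graphs come without a common node order. Xu (2020) and Vincent-Cuaz et al. (2021) therefore compare a graph with its reconstruction through the Gromov–Wasserstein discrepancy (GWD). In the latter method, GDL, the reconstruction is a convex combination of pairwise relation matrices. Liu et al. (2023) introduced a robust variant, RGDL, which guards against entrywise bounded perturbations in order to learn atoms from noisy graphs. They establish properties of their discrepancy and convergence of its solver to a stationary point. They do not address whether noisy unaligned graphs determine the atoms. We answer that question in their perturbation model.

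**Contributions.** First, we show that losing the node order multiplies the worst-case effect of noise by a factor of order $n^2$. The upper bound requires neither codes nor alignments, and covers every dictionary whose codes are distinguishable by motif densities. Second, a factor $n^{2-o(1)}$ remains if only the individual atoms are wanted. For Gaussian noise, this costs a factor of at least $n^{2-o(1)}$ in the number of training graphs. Third, we find the best guarantee that does not depend on $n$. It is $\Theta(\epsilon+\delta)$, where $\delta$ measures how far the training codes are from pure atoms. The results are information-theoretic. The lower bounds apply to every method, including GDL and RGDL, and we do not claim an efficient algorithm for the upper bounds.

Sec. 2 defines the problem. Sec. 3 gives the noise threshold and Sec. 4 the size-independent rate. Sec. 5 discusses earlier work. All proofs are in the appendix.

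## 2 PRELIMINARY

### 2.1 OPTIMAL TRANSPORT

**Notation.** The simplex $\Delta^M$ has vertices $\mathbf e_1,\dots,\mathbf e_M$, and $\|\cdot\|$ is the Euclidean norm. For an $n\times n$ matrix, $\|\mathbf C\|_\infty=\max_{ij}|C_{ij}|$, and $\mathbf C^\gamma=[C_{\gamma(i)\gamma(j)}]$ is its relabeling by a permutation $\gamma$. We write $\{x\}$ for the fractional part and $\chi(x)=e^{2\pi\mathrm ix}$.

**Gromov–Wasserstein distance.** A graph is a symmetric matrix with uniform node weights. For a coupling $\mathbf T$ of the node weights of two graphs, put

$$\operatorname{cost}_{\mathbf T}(\mathbf C,\mathbf C')=\sum_{i,j,i',j'}|C_{ij}-C'_{i'j'}|\,T_{ii'}T_{jj'},\qquad \mathrm{GW}_1=\min_{\mathbf T}\operatorname{cost}_{\mathbf T}$$

(Mémoli, 2011). GWD is the root-mean-square analogue. Since $\mathrm{GW}_1\le\mathrm{GWD}$, our lower bounds also hold for GWD.

### 2.2 GRAPH REPRESENTATION AND COMPARISON

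The density of a multigraph $H$ in $\mathbf C$ is the mean of $\prod_{ab\in E(H)}C_{x_ax_b}$ over independent uniform nodes $x_a$ (Lovász, 2012). Let $\Phi(\mathbf C)$ list the densities of all loopless multigraphs with at most $r$ edges and no isolated vertex. For entries in $[-1,1]$, telescoping the product gives

$$\|\Phi(\mathbf C)-\Phi(\mathbf C')\|\le C_r\,\mathrm{GW}_1(\mathbf C,\mathbf C').\tag{1}$$

### 2.3 DICTIONARY LEARNING

Fix $M\ge2$ and $r\ge M$. A dictionary $\mathbf A=(\mathbf A_1,\dots,\mathbf A_M)$ consists of symmetric $n\times n$ matrices with entries in $[-1,1]$. The code $\mathbf w$ produces the mixture $\mathbf A(\mathbf w)=\sum_mw_m\mathbf A_m$. Write $\Phi_{\mathbf A}(\mathbf w)=\Phi(\mathbf A(\mathbf w))$. We call $\mathbf A$ *regular* if

$$\|\Phi_{\mathbf A}(\mathbf w)-\Phi_{\mathbf A}(\mathbf w')\|\ge\kappa\|\mathbf w-\mathbf w'\|\qquad(\mathbf w,\mathbf w'\in\Delta^M).\tag{2}$$

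Here $\kappa$ is any fixed number in $(0,\kappa_0(M)]$, with $\kappa_0$ given by Lemma 5. Condition (2) excludes the obvious ambiguity in which different codes produce the same graph.

Training codes range over the known set $\mathcal Z=\{\mathbf w\in\Delta^M:\min_mw_m\ge\delta\}$, where $0<\delta\le1/(2M)$.

**Definition 1** *A dictionary $\mathbf A$ explains a finite set $\mathcal S$ of graphs at level $\epsilon$ if every $\mathbf C\in\mathcal S$ is matched with some $\mathbf w\in\mathcal Z$, and every $\mathbf w\in\mathcal Z$ with some $\mathbf C\in\mathcal S$. Matched means that*

$$\|\mathbf C-\mathbf A(\mathbf w)^\gamma\|_\infty\le\epsilon\quad\text{for some permutation }\gamma.\tag{3}$$

Thus the data cover the training region at the resolution of the noise. We use two errors, in which $\sigma$ ranges over orderings of the atoms:

$$d_{\rm dict}(\mathbf A,\mathbf B)=\min_{\sigma,\mathbf T}\max_m\operatorname{cost}_{\mathbf T}(\mathbf A_m,\mathbf B_{\sigma(m)}),\qquad d_{\rm atom}(\mathbf A,\mathbf B)=\min_\sigma\max_m\mathrm{GW}_1(\mathbf A_m,\mathbf B_{\sigma(m)}).$$

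The first uses one alignment for the whole dictionary, while the second aligns each atom separately. Both satisfy the triangle inequality, by gluing couplings. The minimax errors are

$$\mathcal E_\bullet(n,\epsilon)=\inf_{\hat{\mathbf A}}\ \sup\big\{d_\bullet(\hat{\mathbf A}(\mathcal S),\mathbf A):\ \mathbf A\text{ is regular, has }n\text{ nodes, and explains }\mathcal S\text{ at level }\epsilon\big\}.$$

The estimator sees only $\mathcal S$ and may output atoms of any size.

## 3 THE NOISE THRESHOLD

### 3.1 MINIMAX ERROR

With known node orders the error is $O(\epsilon)$ for all $n$, as noted after Lemma 4. Without them, the critical noise level is $n^{-2}$.

**Theorem 1** *Fix $M,r,\kappa,\delta$ and $\beta>0$. There are $c,C>0$ such that, for all large $n$ and all $\epsilon\in(0,1]$:*

1. *The dictionary error satisfies*
$$c\min\{1,n^2\epsilon\}\le\mathcal E_{\rm dict}(n,\epsilon)\le C\min\{1,n^2\epsilon\}.$$
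2. *The atom error satisfies*
$$c\,n^{-\beta}\min\{1,n^2\epsilon\}\le\mathcal E_{\rm atom}(n,\epsilon)\le C\min\{1,n^2\epsilon\}.$$
3. *If (3) is weakened to $\mathrm{GW}_1(\mathbf C,\mathbf A(\mathbf w))\le\epsilon$, the lower bounds persist and both errors are at most $C\sqrt{n^2\epsilon}$.*

*Any regular dictionary on $n$ nodes that explains the data attains the upper bounds. The lower bounds hold even if the codes are revealed.*

Part 3 covers spurious and missing edges, as well as observed graphs whose size differs from that of the atoms. In both noise models, $\mathcal E_{\rm dict}\to0$ if and only if $\epsilon=o(n^{-2})$.

For the upper bound, motif densities force the codes of two explanations to be related by an algebraic map of bounded complexity. Two entries that depend differently on the code can then agree only on a thin set of codes. Averaging over codes yields one alignment that works for all atoms.

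### 3.2 DICTIONARIES THAT CANNOT BE TOLD APART

The lower bounds start from the following example.

**Example 1 (A rotor)** *Take node blocks $X=X'=\mathbb Z_P$ and $Y=\mathbb Z_{P+1}$. For $(x,y)\in X\times Y$, let $\theta=x/P+y/(P+1)$ and*

$$U_{xy}(t)=(1-t)\cos2\pi\theta+t\sin2\pi\theta,\qquad V_{xy}(t)=(1-t)\cos2\pi\theta-t\sin2\pi\theta.$$

*Both graphs carry $\{(x-x')/P\}$ on $X\times X'$, which fixes an orientation. For each $t$, the two formulas differ by a shift of $\theta$. Shifting the blocks realizes every multiple of $1/(P(P+1))$, so $\mathbf U(t)$ and $\mathbf V(t)$ agree within $O(P^{-2})$ after relabeling. No single alignment works at both $t=0$ and $t=1$.*

Replacing the cyclic groups by circles gives two linear families of graphons that are isomorphic for every $t$, but not simultaneously. The graphon analogue of the Cramér–Wold theorem is therefore false.

In Example 1 the individual atoms are still nearly isomorphic. To separate them, we connect several rotors by a circuit that forces a high-order finite difference of their shifts to vanish. The shifts needed at training codes satisfy this constraint within $O(n^{-2})$. The shifts needed at a pure atom violate it by a constant.

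The same dictionaries are hard under random noise.

**Corollary 2** *Fix the parameters of Theorem 1 and let $n$ be large. Suppose that $K$ mixtures with arbitrary known codes in $\mathcal Z$ receive independent $\mathcal N(0,\nu^2)$ noise on the entries $i\le j$, and are then relabeled uniformly at random. Every estimator has worst-case expected error $d_{\rm atom}$ at least $c\,n^{-\beta}\min\{1,n\nu/\sqrt K\}$ over regular dictionaries.*

For aligned graphs with well-spread known codes, least squares has error $O(\nu/\sqrt K)$.

## 4 GUARANTEES INDEPENDENT OF THE GRAPH SIZE

A training graph whose code is a vertex of $\mathcal Z$ already lies within $O(\epsilon+\delta)$ of an atom. For vectors, linear extrapolation removes the term $\delta$. For large graphs it cannot be removed at any positive noise level.

**Theorem 3** *There are $c,C>0$, depending only on $M,r,\kappa$, such that for all $\delta\in(0,1/(2M)]$ and $\epsilon\in(0,1]$:*

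1. *$\mathcal E_{\rm atom}(n,\epsilon)\le C(\epsilon+\delta)$ for every $n$.*
2. *$\mathcal E_{\rm atom}(n,\epsilon)\ge c(\epsilon+\delta)$ whenever $n\ge\exp(C\log^2(2/\epsilon))$, even if the codes are revealed.*

For fixed $\delta$, noise as small as $\exp(-c'\sqrt{\log n})$ therefore causes a constant error in an atom. The construction stores an error-correcting code in that atom. A $\delta$ share of the other atoms acts as a noisy channel that hides the code.

## 5 RELATED WORK

**Graph dictionaries and GW statistics.** Recent graph dictionary methods include those of Mazelet et al. (2026) and Liao and Nguyen (2026). Statistical work has addressed estimation of GW distances (Zhang et al., 2024), network estimation (Dufour et al., 2026), and testing without node correspondence (Dan, 2026). We know of no earlier minimax rate for the atoms of a graph dictionary.

**Identifiability.** Garfinkle and Hillar (2019) prove stability for vector dictionaries. Yao et al. (2021) prove that a generic low-rank matrix is identifiable from columns whose entries have been permuted. That result is the closest to our upper bound, but it concerns generic, noiseless data.

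**Projections and tomography.** With known codes, our problem resembles recovering a point set from its projections. Averaging over directions to exclude accidental coincidences appears in the comparison of sliced and ordinary Wasserstein distances by Carrière et al. (2017). Our upper bound adapts this idea to unknown directions. Regular polygons are classical examples of sets with equal projections (Rényi, 1952), and limited-angle tomography is known to be severely ill-conditioned (Davison, 1983). For measures on a fixed bounded planar set, however, the Wasserstein error still tends to zero with the noise, uniformly in the number of points. Theorem 3 shows that this uniformity fails for graphs.

**Tools.** Our circuit follows Cai et al. (1992) in encoding linear equations by graph symmetries. Hiding a linear code behind a noisy channel goes back to Wyner (1975).

## 6 CONCLUSION

Noisy unaligned graphs determine a regular dictionary with worst-case condition number of order $n^2$. A guarantee of accurate atoms that is independent of $n$ requires nearly pure training graphs or further assumptions. We do not know whether the factor $n^{-\beta}$ in Theorem 1 can be removed, nor whether the upper bounds can be attained efficiently.

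# Appendix

Sec. A proves the upper bounds and Sec. B the lower bounds. Unnamed constants may change from line to line. They never depend on $n$ or on the noise level.

## A PROOFS OF THE UPPER BOUNDS

Identify the affine hull of $\Delta^M$ with $\mathbb R^{M-1}$. The vertices of $\mathcal Z$ are $\mathbf v_m=\delta\mathbf 1+(1-M\delta)\mathbf e_m$, where $1-M\delta\ge1/2$. The coordinates of $\Phi_{\mathbf A}$ are polynomials of degree at most $r$, bounded by 1 on $\Delta^M$. Their first two derivatives are therefore uniformly bounded on bounded sets.

Suppose that regular dictionaries $\mathbf A,\mathbf B$ explain the same data, and put $\eta=2\epsilon$. Every $\mathbf w\in\mathcal Z$ has a *partner* $\mathbf u(\mathbf w)\in\mathcal Z$ and a coupling $\mathbf T^{\mathbf w}$ such that

$$\operatorname{cost}_{\mathbf T^{\mathbf w}}\big(\mathbf A(\mathbf w),\mathbf B(\mathbf u(\mathbf w))\big)\le\eta.\tag{4}$$

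The same holds with $\mathbf A$ and $\mathbf B$ exchanged. In the entrywise model (3), $\mathbf T^{\mathbf w}$ comes from a permutation, and all matched entries differ by at most $\eta$. It suffices to bound the distance between $\mathbf A$ and $\mathbf B$.

**Lemma 4** *Let $F,G$ map $\mathcal Z$ into a Euclidean space. Suppose that their first two derivatives are bounded by a constant, and that each expands distances by at least a positive constant factor. If their images are within Hausdorff distance $\eta$, then $\|F(\mathbf v_m)-G(\mathbf v_{\sigma(m)})\|\le C\eta$ for some permutation $\sigma$ and all $m$. The constant does not depend on $\delta$ or on the target dimension.*

**Proof:** We may assume that $\eta$ is small. Fix $\mathbf v=\mathbf v_m$ and choose $\mathbf u\in\mathcal Z$ with $\|G(\mathbf u)-F(\mathbf v)\|\le\eta$. Let $s_0$ be the distance from $\mathbf u$ to the nearest vertex of $\mathcal Z$. Two barycentric coordinates of $\mathbf u$ in $\mathcal Z$ are at least a constant times $s_0$. Hence, for each $s\le cs_0$, there is a vector $\mathbf d$ of length $s$ with $\mathbf u\pm\mathbf d\in\mathcal Z$.

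Choose $\mathbf w^\pm\in\mathcal Z$ with $\|F(\mathbf w^\pm)-G(\mathbf u\pm\mathbf d)\|\le\eta$. Then
$$cs-C\eta\le\|\mathbf w^\pm-\mathbf v\|\le C(s+\eta).$$
Taylor expansion of both maps gives $\|DF(\mathbf v)(\mathbf w^++\mathbf w^--2\mathbf v)\|\le C(s^2+\eta)$. Thus $\|\mathbf w^++\mathbf w^--2\mathbf v\|\le C(s^2+\eta)$.

For every $\mathbf w\in\mathcal Z$, the $m$th coordinate of $\mathbf v-\mathbf w$ is at least $\|\mathbf v-\mathbf w\|/2$. Applying this to $\mathbf w^\pm$ gives $s\le C(s^2+\eta)$ for all $s\le cs_0$. For small $\eta$, this forces $s_0\le C\eta$. Distinct vertices $\mathbf v$ yield distinct nearest vertices, because $F$ expands distances. ∎

For aligned data, apply the lemma to $\mathbf w\mapsto\mathbf A(\mathbf w)$ and $\mathbf w\mapsto\mathbf B(\mathbf w)$ in the root-mean-square norm. Extrapolating from the $\mathbf v_m$ to the $\mathbf e_m$ gives the error $O(\epsilon)$ quoted in Sec. 3.

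**Proof of Theorem 3, part 1:** By (1) and (4), Lemma 4 applies to $\Phi_{\mathbf A}$ and $\Phi_{\mathbf B}$. Together with (2), it gives $\|\mathbf u(\mathbf v_m)-\mathbf v_{\sigma(m)}\|\le C\eta$. Hence $\mathrm{GW}_1(\mathbf A(\mathbf v_m),\mathbf B(\mathbf v_{\sigma(m)}))\le C\eta$. Finally, $\|\mathbf A_m-\mathbf A(\mathbf v_m)\|_\infty\le2M\delta$, and likewise for $\mathbf B$. ∎

**Proof of the upper bounds in Theorem 1:** Put $\zeta=n^2\eta$ in the entrywise model and $\zeta=n\sqrt\eta$ in the $\mathrm{GW}_1$ model. We prove $d_{\rm dict}(\mathbf A,\mathbf B)\le C\zeta$. Since $d_{\rm atom}\le d_{\rm dict}\le2$, this suffices, and we may assume that $\zeta$ is small.

**(i) The partner map is nearly algebraic.** Let $\mathbf w_0$ be the center of $\mathcal Z$ and $\mathbf u_0$ its partner. By (2), $D\Phi_{\mathbf B}(\mathbf u_0)$ has a left inverse $J$ of norm at most $1/\kappa$. The polynomial map $H=J\Phi_{\mathbf B}$ satisfies $\|DH-I\|\le1/2$ on a ball $\mathcal U$ of constant radius about $\mathbf u_0$. It is injective there, its inverse is 2-Lipschitz, and $H(\mathcal U)$ contains the ball of half that radius about $H(\mathbf u_0)$.

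On a ball $\Omega\subset\mathcal Z$ of sufficiently small constant radius about $\mathbf w_0$, define
$$\varphi(\mathbf w)=(H|_{\mathcal U})^{-1}\big(J\Phi_{\mathbf A}(\mathbf w)\big).$$
This map is smooth and has bounded derivative. By (1), (2) and (4), every $\mathbf w\in\Omega$ has $\mathbf u(\mathbf w)\in\mathcal U$ and $\|H(\mathbf u(\mathbf w))-J\Phi_{\mathbf A}(\mathbf w)\|\le C\eta$. Therefore

$$\|\mathbf u(\mathbf w)-\varphi(\mathbf w)\|\le C\eta.\tag{5}$$

**(ii) One coupling works for all codes.** For ordered node pairs $e=(i,j)$ and $e'=(i',j')$, set
$$f_{ee'}(\mathbf w)=A(\mathbf w)_e-B(\varphi(\mathbf w))_{e'}.$$
These functions have bounded gradients. They are semialgebraic, with description complexity bounded in terms of $M$ and $r$. We use a standard consequence of cell decomposition: a continuous semialgebraic function of one variable splits into a number of monotone pieces bounded in terms of its complexity (van den Dries, 1998, Ch. 3).

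On each monotone piece, $\int|f'|\mathbf 1\{|f|\le s\}\le2s$. Integrating along lines parallel to each axis gives

$$\int_\Omega\|\nabla f_{ee'}\|\,\mathbf 1\{|f_{ee'}|\le s\}\,d\mathbf w\le Cs\qquad(s>0).$$

There are $n^4$ pairs $(e,e')$. So, for any given $s$, some $\mathbf w^*\in\Omega$ satisfies
$$n^{-2}\sum_{e,e'}\|\nabla f_{ee'}(\mathbf w^*)\|\,\mathbf 1\{|f_{ee'}(\mathbf w^*)|\le s\}\le Cn^2s.$$

Let $\mathbf T=\mathbf T^{\mathbf w^*}$, and draw $(e,e')$ with probability $T_{ii'}T_{jj'}\le n^{-2}$. Then

$$\mathbb E\|\nabla f_{ee'}(\mathbf w^*)\|\le Cn^2s+C\,\mathbb P\big(|f_{ee'}(\mathbf w^*)|>s\big).$$

By (4) and (5), $\mathbb E|f_{ee'}(\mathbf w^*)|\le C_1\eta$. In the entrywise model this bound holds surely, and we take $s=C_1\eta$. In the $\mathrm{GW}_1$ model, we take $s=\sqrt\eta/n$ and use Markov's inequality. In both cases,

$$\mathbb E\|\nabla f_{ee'}(\mathbf w^*)\|\le C\zeta.\tag{6}$$

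Let $L$ be the affine map tangent to $\varphi$ at $\mathbf w^*$. Mixtures are affine in the code, so
$$A(\mathbf w)_e-B(L\mathbf w)_{e'}=f_{ee'}(\mathbf w^*)+\nabla f_{ee'}(\mathbf w^*)\cdot(\mathbf w-\mathbf w^*).$$
It follows that

$$\operatorname{cost}_{\mathbf T}(\mathbf A(\mathbf w),\mathbf B(L\mathbf w))\le C\zeta\qquad(\mathbf w\in\Delta^M).\tag{7}$$

**(iii) The map $L$ nearly permutes the atoms.** By (1) and (2), the mean absolute entry of $\sum_md_m\mathbf A_m$ is at least $c\|\mathbf d\|$ whenever $\sum_md_m=0$. Together with (6), this shows that the linear part of $L$ has a bounded inverse.

If $\mathbf w\in\mathcal Z$ and $L\mathbf w\in\Delta^M$, then (1), (2), (4) and (7) give $\|L\mathbf w-\mathbf u(\mathbf w)\|\le C\zeta$. The $\delta$-neighborhood of $\mathcal Z$ lies in $\Delta^M$. Hence the continuous function $\operatorname{dist}(L\mathbf w,\mathcal Z)$ takes no value in $(C\zeta,\delta)$ on $\mathcal Z$. By (5) it is $O(\eta)$ at $\mathbf w^*$, so connectedness bounds it by $C\zeta$ throughout.

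The same argument for $L^{-1}$, started at $\mathbf u(\mathbf w^*)$, shows that $L\mathcal Z$ and $\mathcal Z$ are within Hausdorff distance $C\zeta$. Lemma 4 gives $\|L\mathbf v_m-\mathbf v_{\sigma(m)}\|\le C\zeta$. Affine extrapolation gives $\|L\mathbf e_m-\mathbf e_{\sigma(m)}\|\le C\zeta$. Now apply (7) at $\mathbf w=\mathbf e_m$. ∎

## B PROOFS OF THE LOWER BOUNDS

A *pair* consists of two symmetric matrices $\mathbf U(t),\mathbf V(t)$ of equal size, affine in $t\in[0,1]$, with entries in $[-1,1]$. It is *$\eta$-hidden* if, for every $t\in[\delta,1]$, some $\gamma$ satisfies $\|\mathbf U(t)-\mathbf V(t)^\gamma\|_\infty\le\eta$. Its gaps are

$$g_{\rm atom}=\mathrm{GW}_1(\mathbf U(0),\mathbf V(0)),\qquad g_{\rm dict}=\min_{\mathbf T}\max_{t\in\{0,1\}}\operatorname{cost}_{\mathbf T}(\mathbf U(t),\mathbf V(t)).$$

### B.1 TWO LEMMAS

**Lemma 5** *There are $\kappa_0,c>0$, depending only on $M$, with the following property. Let $n\ge2M$. An $\eta$-hidden pair with at most $n/2$ nodes yields dictionaries $\mathbf A,\mathbf B$ on $n$ nodes that satisfy (2) with $\kappa_0$, and such that*

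$$\min_\gamma\|\mathbf A(\mathbf w)-\mathbf B(\mathbf w)^\gamma\|_\infty\le\eta\quad(\mathbf w\in\mathcal Z),\qquad d_\bullet(\mathbf A,\mathbf B)\ge c\,g_\bullet.$$

*Consequently $\mathcal E_\bullet(n,2\eta)\ge cg_\bullet/2$, even if the codes are revealed.*

**Proof:** Replicate all nodes equally often so that the pair has $an$ nodes, with $a\in[1/4,1/2]$. This preserves the gaps and hiddenness. Call these nodes the core. On the core, set the entries of $\mathbf A(\mathbf w)$ to $-1/2+\omega U_{ij}(1-w_1)$, where $\omega\le1/8$ is chosen below.

Add $M$ blocks of $\lfloor n/(2M)\rfloor$ nodes each, with constant entry $\lambda_m=(2m+w_m)/(2M+1)$ inside block $m$. Fill up to $n$ nodes, and set all remaining entries to zero. Define $\mathbf B$ in the same way from $\mathbf V$. Since $1-w_1\ge\delta$ on $\mathcal Z$, the mixtures agree as claimed.

*Regularity.* The first $M$ moments of the entries are coordinates of $\Phi$. The added blocks contribute $\mu\sum_m\lambda_m^k$ to the $k$th moment, where $\mu\ge1/(16M^2)$. The $\lambda_m$ lie in disjoint compact intervals. On their product, the map to the first $M$ power sums is injective and has nonsingular Jacobian. By compactness it expands distances by a constant factor. The contribution of the core is $O(\omega)$-Lipschitz, so a small $\omega=\omega(M)$ gives (2).

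*Separation.* The entry $3/(2M+1)$ has mass $\mu$ in $\mathbf A_1$. It is at distance at least $1/(2M+1)$ from every entry of $\mathbf B_m$ when $m\ne1$. We may therefore assume $\sigma(1)=1$. Atom 1 then compares $\mathbf U(0)$ with $\mathbf V(0)$, and atom 2 compares $\mathbf U(1)$ with $\mathbf V(1)$.

Given a coupling $\mathbf T$, let its core-to-core part have mass $a'$. Complete this part to a coupling of the cores, and normalize it to obtain $\hat{\mathbf T}$. Before normalization, completion adds cost at most $2\omega(a^2-a'^2)$. The coupling $\mathbf T$ already pays at least $\frac38(a^2-a'^2)$ for matching core entries with nonnegative entries. Thus, for each of the two atoms, the cost under $\mathbf T$ is at least $\omega a^2\operatorname{cost}_{\hat{\mathbf T}}(\mathbf U(t),\mathbf V(t))$. This proves both gap bounds.

Finally, take the graphs $\mathbf A(\mathbf w)$ for any finite list of codes that is $\eta$-dense in $\mathcal Z$ in the $\ell_1$ norm. Both dictionaries explain these graphs at level $2\eta$, with the same codes. The triangle inequality completes the proof. ∎

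For the next two constructions, nodes are divided into a bounded number $b$ of blocks, each containing a constant fraction of the nodes. We specify *payloads* in $[-1,1]$, which are zero unless stated otherwise. Each unordered pair of blocks, including equal blocks, receives a distinct tag in $\{1,\dots,b^2\}$. The matrix entry is $(4\cdot\text{tag}+\text{payload})/(4b^2+1)$.

**Lemma 6** *Draw a fixed number $k\ge3$ of nodes independently and uniformly from prescribed blocks. Let $\Psi$ be a function of their payloads at $t=0$, bounded by a constant and $\Lambda$-Lipschitz in each payload, where $\Lambda\ge1$. Then*
$$|\mathbb E_{\mathbf U}\Psi-\mathbb E_{\mathbf V}\Psi|\le C\Lambda\,g_{\rm atom}.$$
*If $\Psi$ also uses the payloads at $t=1$, the bound holds with $g_{\rm dict}$.*

**Proof:** Define a function of the entries among $k$ arbitrary nodes as follows. Undo the scaling, subtract the expected tag terms, clip to $[-1,1]$, and evaluate $\Psi$. Then multiply by one Lipschitz cutoff per node pair, equal to 1 on the range of the expected tag and 0 on the ranges of all other tags.

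This function is $O(\Lambda)$-Lipschitz. For $k\ge3$, the unordered block pairs determine the block of every node. The function therefore equals $\Psi$ when all nodes lie in their prescribed blocks, and vanishes otherwise. That event has the same probability in both graphs, bounded below by a constant. Draw $k$ independent matched nodes from an optimal coupling and apply the Lipschitz bound. ∎

### B.2 THE THRESHOLD

We construct $C_0n^{-2}$-hidden pairs on at most $n/2$ nodes, first with $g_{\rm dict}\ge c$ and then with $g_{\rm atom}\ge cn^{-\beta}$. Multiplying each pair by $\min\{1,n^2\epsilon/(2C_0)\}$ and applying Lemma 5 proves the lower bounds in Theorem 1. They carry over to part 3 because (3) implies the weaker noise condition.

**Proof of the lower bound in Theorem 1, part 1:** Use Example 1 as the payload, with $P=\lfloor n/8\rfloor$. For $\alpha=\arg(1-t+\mathrm it)$, the rotor payloads are the same multiple of $\cos(2\pi\theta-\alpha)$ and $\cos(2\pi\theta+\alpha)$. Approximate $-\alpha/\pi$ modulo 1 by $s/P+s'/(P+1)$, within $P^{-2}$. Shift $X$ and $X'$ by $s$, and $Y$ by $s'$. This shows that the pair is $O(n^{-2})$-hidden.

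Let $z(x,y)$ be the payload at $t=0$ plus $\mathrm i$ times the payload at $t=1$. Let $p(x,x')$ be the payload on $X\times X'$. For $x_1,x_2\in X$, $x'\in X'$ and $y\in Y$, put
$$\Psi=z(x_1,y)\,\overline{z(x_2,y)}\;\chi\big(p(x_2,x')-p(x_1,x')\big).$$
For $\mathbf U$ this equals 1. For $\mathbf V$ it equals $\chi(2(x_2-x_1)/P)$, which has mean zero. Lemma 6 gives $g_{\rm dict}\ge c$. ∎

**Proof of the lower bound in Theorem 1, part 2:** Fix an integer $D\ge\max\{2,2/\beta\}$, and put $c_j=(-1)^j\binom Dj$ for $0\le j\le D$. Constants may now depend on $D$.

Let $q=\sqrt{n/(12(D+1))}$. Choose $q_1,q_2,q_3,q_4\in[q/7,q]$ to be powers of $2,3,5,7$, respectively. Set
$$N=q_1q_2q_3q_4=\Theta(n^2),\qquad h=N^{-1/D},$$
$$z_j(t)=t+h\big(j+\mathrm i\,2^{-D-1}\big),\qquad\alpha_j(t)=\arg z_j(t).$$

**(i) The graphs.** For each $j$, take two blocks
$$X_j=\mathbb Z_{q_1}\times\mathbb Z_{q_2},\qquad Y_j=\mathbb Z_{q_3}\times\mathbb Z_{q_4},$$
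with nodes $(x_{1j},x_{2j})$ and $(x_{3j},x_{4j})$. Put $\theta_j=\sum_{\ell=1}^4x_{\ell j}/q_\ell$. By the Chinese remainder theorem, this is a group isomorphism from $X_j\times Y_j$ onto $N^{-1}\mathbb Z/\mathbb Z$. The payloads between these blocks are
$$\tfrac12\operatorname{Re}\big(z_j(t)\chi(\theta_j)\big)\ \text{ in }\mathbf U,\qquad\tfrac12\operatorname{Re}\big(\overline{z_j(t)}\chi(\theta_j)\big)\ \text{ in }\mathbf V.$$
They are affine in $t$, lie in $[-1,1]$ for large $n$, and equal $\frac12|z_j|\cos(2\pi\theta_j\pm\alpha_j)$.

For each $\ell$ and $j$, add a block $S_{\ell j}=\mathbb Z_{q_\ell}^2$ with nodes $(u_{\ell j},v_{\ell j})$. Both graphs have the *wire* payloads
$$\left\{\frac{v_{\ell j}-u_{\ell j}-c_jx_{\ell j}}{q_\ell}\right\},\qquad\left\{\frac{u_{\ell,j+1}-v_{\ell j}}{q_\ell}\right\}.$$
The first joins $S_{\ell j}$ to the block containing the coordinate $x_{\ell j}$. The second joins $S_{\ell j}$ to $S_{\ell,j+1}$, with $j+1$ taken modulo $D+1$. All these block pairs are distinct. There are $6(D+1)$ blocks, each of size between $q^2/49$ and $q^2$, so there are at most $n/2$ nodes.

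**(ii) The pair is hidden.** Let $t\ge\delta$. Up to sign, $\sum_jc_j\alpha_j(t)$ is the $D$th difference, with step $h$, of $x\mapsto\operatorname{Im}\log(x+\mathrm ih2^{-D-1})$. Hence
$$\Big|\sum_jc_j\alpha_j(t)\Big|\le(D-1)!\,(h/\delta)^D=O(1/N).$$

For $j\ge1$, choose $s_j\in N^{-1}\mathbb Z$ within $1/N$ of $\alpha_j(t)/\pi$. Set $s_0=-\sum_{j\ge1}c_js_j$. Since $c_0=1$, we also have $|s_0-\alpha_0(t)/\pi|=O(1/N)$.

Write $s_j=\sum_\ell s_{\ell j}/q_\ell$ modulo 1. Then $\sum_jc_js_{\ell j}=0$ in $\mathbb Z_{q_\ell}$ for every $\ell$. Relabel the nodes by
$$x_{\ell j}\mapsto x_{\ell j}+s_{\ell j},\qquad u_{\ell j}\mapsto u_{\ell j}+\sum_{i<j}c_is_{\ell i},\qquad v_{\ell j}\mapsto v_{\ell j}+\sum_{i\le j}c_is_{\ell i}.$$
This preserves every wire, including the one that closes each cycle, and shifts $\theta_j$ by $s_j$. The rotor payloads then agree within $O(1/N)=O(n^{-2})$.

**(iii) The atoms differ.** At $t=0$, draw one node from every block. The wire payloads telescope, so applying $\chi$ to their sum gives $\chi(-\sum_jc_j\theta_j)$.

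Divide the $j$th rotor payload by $|z_j(0)|/2$, clip it to $[-1,1]$, and apply the Chebyshev polynomial of degree $|c_j|$. The result is $\cos(c_j(2\pi\theta_j\pm\alpha_j(0)))$. Let $\Psi$ be the product of these results and the wire factor. It is bounded by 1 and is $O(1/h)$-Lipschitz.

The $\theta_j$ are independent and uniform on $N^{-1}\mathbb Z/\mathbb Z$, and $N>2|c_j|$ for large $n$. Therefore
$$\mathbb E_{\mathbf U}\Psi=2^{-D-1}e^{\mathrm iR},\qquad\mathbb E_{\mathbf V}\Psi=2^{-D-1}e^{-\mathrm iR},\qquad R=\sum_jc_j\alpha_j(0).$$
Here $\alpha_0(0)=\pi/2$, while $0<\alpha_j(0)\le2^{-D-1}$ for $j\ge1$. Thus $|R-\pi/2|\le1/2$, and the two means differ by at least $2^{-D}\cos(1/2)$. Lemma 6 gives $g_{\rm atom}\ge ch\ge c'n^{-\beta}$. ∎

**Proof of Corollary 2:** Scale the last pair so that it is $\eta$-hidden with $\eta=\min\{1,\nu/(n\sqrt K)\}$, and apply Lemma 5. The resulting dictionaries satisfy
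$$d_{\rm atom}(\mathbf A,\mathbf B)\ge cn^{-\beta}\min\{1,n\nu/\sqrt K\}.$$
Relabeling a mixture does not change the law of its observation. By data processing, the Kullback–Leibler divergence between the two samples is at most $Kn^2\eta^2/(2\nu^2)\le1/2$. Pinsker's inequality bounds their total variation distance by $1/2$. By the triangle inequality, the two expected errors of any estimator sum to at least $d_{\rm atom}(\mathbf A,\mathbf B)/2$. ∎

### B.3 LARGE GRAPHS

**Proof of Theorem 3, part 2:** The one-node pair $\mathbf U=0$, $\mathbf V=\epsilon/2$ gives the bound $c\epsilon$ by Lemma 5. Put $\eta=\epsilon/2$. It remains to construct an $\eta$-hidden pair with $g_{\rm atom}\ge c\delta$ and $\exp(O(\log^2(1/\eta)))$ nodes.

**(i) One coordinate.** Set $\rho=2^{-7}$ and $p=2^{-21}$. Let $(a,b)$ be uniform on $[-1,1]^2$, and define
$$\operatorname{sq}(a)=(-1)^{\lfloor a/p\rfloor},\qquad\psi(a,b)=\operatorname{sq}(a)\,\mathbf 1\{|a|,|b|\le1-\rho\}.$$
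The function $\psi$ has mean zero.

For $t\ge\delta$, condition on $\delta a+tb$. Then $a$ is uniform on an interval. If the corresponding chord meets the inner square, that interval has length at least $2\rho$, because moving $a$ by $\rho$ moves $b$ by at most $\rho$. The integral of $\operatorname{sq}$ over any interval has absolute value at most $p$. Hence

$$\big|\mathbb E[\psi\mid\delta a+tb]\big|\le p/(2\rho)=2^{-15}.\tag{8}$$

**(ii) Hiding a code.** Choose an even $d\ge100$, of order $\log(1/\eta)$, with $10\cdot2^{-d/2}\le\eta$. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. The Gilbert–Varshamov bound therefore gives a binary linear code $\mathcal C$ of dimension $d/2$ whose dual has distance at least $d/10$. Write its words as signs $\boldsymbol\lambda\in\{\pm1\}^d$.

Let $Q$ be uniform on $([-1,1]^2)^d$. Let $P$ have the following density with respect to $Q$:
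$$g=\mathbb E_{\boldsymbol\lambda\in\mathcal C}\prod_{k=1}^d\big(1+\lambda_k\psi(a_k,b_k)\big)=\sum_{S\in\mathcal C^\perp}\prod_{k\in S}\psi(a_k,b_k).$$
Let $P_t,Q_t$ be the corresponding laws of $\delta\mathbf a+t\mathbf b$. For $t\in[\delta,1]$, independence under $Q$ and (8) give the pointwise bound
$$\left|\frac{dP_t}{dQ_t}-1\right|\le2^{d/2}\,2^{-15d/10}=2^{-d}.$$

Couple $P_t$ and $Q_t$ one coordinate at a time by conditional quantiles. Every conditional distribution function of $P_t$ is within $3\cdot2^{-d}$ of the one-coordinate distribution function of the product law $Q_t$. The interval between two coupled coordinates therefore has mass at most $3\cdot2^{-d}$ under that one-coordinate law.

Its density is concave on $[-s,s]$, where $s=\delta+t\le2$, and is at least $(s-|x|)/8$. So a subinterval of length $\ell$ has mass at least $\ell^2/32$. All coupled coordinates thus differ by at most $10\cdot2^{-d/2}\le\eta$.

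**(iii) The graphs.** Divide $[-1,1]^{2d}$ into cubes whose side is the largest power of two not exceeding $\min\{\eta,\rho p\}$. The density $g$ is constant on the interior of each cube. For $\mathbf U$, create $|\mathcal C|g$ *point nodes* at each cube center; this number is a nonnegative integer. For $\mathbf V$, create $|\mathcal C|$ point nodes there. The totals agree.

Add *coordinate nodes* $1,\dots,d$, and replicate nodes within each side so that the two sides have equal size. The total size is $\exp(O(\log^2(1/\eta)))$. Entries are $-1$ between point nodes and $1$ between coordinate nodes. Between a point $(\mathbf a,\mathbf b)$ and a coordinate $k$, the entry is $(\delta a_k+tb_k)/4$.

For $t\ge\delta$, round the coupling from (ii) to the cube centers. This couples the point nodes so that matched entries differ by at most $3\eta/4$. By Birkhoff's theorem, its support contains a bijection. Keeping the coordinate nodes fixed shows that the pair is $\eta$-hidden.

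**(iv) The atoms differ.** Consider any coupling at $t=0$, and let it send mass $\xi$ across the sides in each direction. Pairs with exactly one crossing cost at least $1/2$. Pairs with two crossings in the same direction cost 2. The total cost is therefore at least
$$2\xi(1-2\xi)+4\xi^2=2\xi.$$
Recoupling the crossing mass within the sides adds at most $4\xi$. Up to a factor of 3, we may assume that the sides are preserved.

Let $\mathbf a,\mathbf a'$ be the first components of coupled point nodes of $\mathbf U,\mathbf V$. For each $k$, choose $\phi(k)$ to minimize $\mathbb E|a_{\phi(k)}-a'_k|$. The cost is at least

$$\frac\delta8\cdot\frac1d\sum_k\mathbb E|a_{\phi(k)}-a'_k|.\tag{9}$$

Extend the coupling by the codeword $\boldsymbol\lambda$ that generated the point of $\mathbf U$. We use three facts.

- The vector $(\operatorname{sq}(a'_k))_k$ is uniform on $\{\pm1\}^d$, while $(\lambda_{\phi(k)})_k$ takes at most $2^{d/2}$ values. They are within Hamming distance $d/10$ with probability at most $2^{-0.03d}\le1/2$. Their expected fraction of disagreements is thus at least $1/20$.
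- For each coordinate $j$, we have $\operatorname{sq}(a_j)=\lambda_j$ unless $(a_j,b_j)$ lies outside the inner square. This exception has probability at most $2\rho$.
- The center $a'_k$ lies within $\rho p$ of a jump of $\operatorname{sq}$ with probability at most $2\rho$.

Consequently $|a_{\phi(k)}-a'_k|\ge\rho p$ for an expected fraction at least $1/20-4\rho\ge1/60$ of the coordinates. By (9), $g_{\rm atom}\ge\delta\rho p/1440$. Lemma 5 completes the proof. ∎
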